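# Sharp Conditions on the Weights in an Inertial Process for Countably Many Firmly Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $(T_i)$ be firmly nonexpansive mappings on an infinite-dimensional real Hilbert space, with a common fixed point. We study the process $x_{n+1}=\Gamma_n^{-1}\sum_{i\le n}\gamma_iT_i(x_n+\theta_n(x_n-x_{n-1}))$, where $\Gamma_n=\gamma_1+\dots+\gamma_n$ and $(\theta_n)$ is nonnegative and nondecreasing with limit below $1/3$. Maingé proved weak convergence for summable weights. We determine exactly which nonincreasing positive weights guarantee weak convergence. The condition is $\sup_n\gamma_n\Gamma_n^2<\infty$ for firmly nonexpansive mappings, and $\sup_n\gamma_n\Gamma_n<\infty$ for projections or proximal mappings. For $\gamma_n=n^{-p}$, $p\ge0$, these conditions read $p\ge2/3$ and $p\ge1/2$. In particular, equal weights can fail for half-spaces, although they always give strong convergence for affine subspaces. For proximal mappings, the convergence results allow any nonnegative inertial parameters with supremum below $1$.

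**Mathematics Subject Classifications** 47H09 · 47J26 · 65J15.

**Key words** firmly nonexpansive mapping · common fixed point · inertial process · simultaneous projections · vanishing weights.

## 1. Introduction

Let $H$ be a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $(T_i)_{i\ge1}$ be firmly nonexpansive mappings on $H$ such that $S:=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Given weights $\gamma_i>0$ and points $x_0,x_1\in H$, consider the process

$$x_{n+1}:=\mathcal T_nv_n,\qquad v_n:=x_n+\theta_n(x_n-x_{n-1}),\qquad \mathcal T_n:=\frac1{\Gamma_n}\sum_{i=1}^n\gamma_iT_i,\tag{1.1}$$

where $\Gamma_n:=\sum_{i\le n}\gamma_i$. One new operator enters the average at each step. We use two hypotheses on the inertial parameters $(\theta_n)_{n\ge0}$:

(I1): $(\theta_n)\subset[0,\theta]$ for some $\theta<1$.

(I2): $(\theta_n)\subset[0,\theta]$ for some $\theta<1/3$, and $(\theta_n)$ is nondecreasing.

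Maingé [15, Corollary 4.4] showed that $(x_n)$ converges weakly to a point of $S$ when (I2) holds and $\sum\gamma_i<\infty$. Summability keeps the share $\gamma_i/\Gamma_n$ of each operator away from zero. It also gives very little weight to late operators, and it excludes the plain average of $T_1,\dots,T_n$. How slowly may the weights decrease?

The answer depends on the class of operators, through the conditions

$$(\mathrm W_r):\qquad \sup_n\gamma_n\Gamma_n^{\,r}<\infty,\qquad r=1,2.$$

Suppose that $\dim H=\infty$, that $(\gamma_n)$ is nonincreasing, and that $(\theta_n)$ is any fixed sequence satisfying (I2). We prove the following.

(1) Weak convergence holds for all families of firmly nonexpansive mappings if and only if $(\mathrm W_2)$ holds.

(2) It holds for all families of proximal mappings, or of projections onto half-spaces, if and only if $(\mathrm W_1)$ holds.

(3) For projections onto closed affine subspaces, strong convergence always holds.

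The convergence statements in (2) and (3) need only (I1).

Vanishing weights have mostly been studied in finite dimension. For finitely many projections, Aharoni and Censor [1] require only that the weights of each set have infinite sum. Related results are due to Bauschke and Borwein [5] and Szwarc [17], and to Kong, Pajoohesh and Herman [14] for infinitely many sets in $\mathbb R^d$. Flåm [11] considers averages with respect to varying measures. For countable families in Hilbert space, the weak convergence theorems of Combettes [10] and Maingé [15] use positive lower bounds on the weights. Attouch, Cabot and Czarnecki [4] treat nonautonomous monotone flows. They obtain ergodic convergence, and weak convergence of subgradient flows under further assumptions. To our knowledge, both directions of (1) and (2) are new for nonsummable weights, even when $\theta_n\equiv0$.

Our counterexamples use the familiar device of moving along circular arcs by projections at small angles; see Hundal [12], Bauschke, Matoušková and Reich [7], and [14, Section 2.1]. The examples of [7, 12], and the recent one of Bauschke and Tung [8] on Cesàro means of iterates, concern the failure of strong convergence. Here weak convergence must fail, although no operator is ever removed from the average. For (1) we need an additional mechanism, in which half-spaces of very small weight gradually accelerate a motion driven by a translation operator.

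The two exponents have a simple origin. Weak convergence follows once a suitable quantity is $o(1/\Gamma_n)$, and each new operator raises that quantity by $O(\gamma_n/\Gamma_n)$. For proximal mappings the quantity is an energy, which is summable. For firmly nonexpansive mappings it is the velocity, which is square summable.

## 2. Preliminaries

We use the following standard facts (see [6]).

- A mapping $T$ is *firmly nonexpansive* if $|Tx-Ty|^2+|(I-T)x-(I-T)y|^2\le|x-y|^2$ for all $x,y$. This class is stable under convex combinations. For such a mapping, $I-T$ is demi-closed at $0$, and $|x-Tx|^2\le\langle x-Tx,x-q\rangle$ for $q\in\mathrm{Fix}(T)$.
- A *proximal mapping* of a proper lower semicontinuous convex function is firmly nonexpansive. If it has a fixed point, it equals $I-\nabla g$, where $g\ge0$ is convex, $\nabla g$ is $1$-Lipschitz, and $g$ vanishes exactly on the fixed point set. For the projection onto a closed convex set $C$, one has $g=\frac12d(\cdot,C)^2$.
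- If $g\ge0$ is convex with $1$-Lipschitz gradient, then $|\nabla g|^2\le2g$. With $v^+:=v-\nabla g(v)$, the descent lemma gives

$$g(x)\le2g(y)+|x-y|^2,\tag{2.1}$$

$$g(v^+)+\tfrac12|v^+-y|^2\le g(y)+\tfrac12|v-y|^2.\tag{2.2}$$

- (Opial [16].) If $|x_n-q|$ converges for every $q\in S$ and all weak cluster points of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly to a point of $S$.

Put $\beta_n:=\gamma_n/\Gamma_n$, so that $\mathcal T_n=(1-\beta_n)\mathcal T_{n-1}+\beta_nT_n$. Note that $(\mathrm W_2)$ implies $(\mathrm W_1)$, which implies $\beta_n\to0$. Following Attouch and Cabot [3], under (I1) we set $\tau_n:=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots$. Then

$$1\le\tau_n\le(1-\theta)^{-1},\qquad \tau_{n-1}=1+\theta_n\tau_n.\tag{2.3}$$

The letter $C$ denotes constants that may change from line to line.

The first lemma is a perturbed form of the Lyapunov estimate of Alvarez and Attouch [2].

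**LEMMA 2.1.** *Assume* (I2). *Suppose that*

$$u_{n+1}=F_n(\zeta_n+w_n)-F_n(\zeta_n)+\delta_n,\qquad w_n:=u_n+\theta_n(u_n-u_{n-1}),$$

*where each $F_n$ is firmly nonexpansive and $\zeta_n,\delta_n\in H$. Then*

$$\mathcal N_n:=\big(|u_n|^2-\theta_{n-1}|u_{n-1}|^2+(1-\theta_{n-1})|u_n-u_{n-1}|^2\big)^{1/2}$$

*is well defined, $\max\{|u_n|,|u_{n-1}|\}\le4\mathcal N_n$, and*

$$\mathcal N_{n+1}\le\big(\mathcal N_n^2-(1-3\theta)|u_n-u_{n-1}|^2\big)^{1/2}+2|\delta_n|.$$

*Proof.* The quadratic form defining $\mathcal N_n^2$ decreases as $\theta_{n-1}$ increases. At $\theta_{n-1}=1/3$ it equals $\frac13|u_n|^2+\frac13|2u_n-u_{n-1}|^2$. Hence $\mathcal N_n$ is a norm of the pair $(u_n,u_{n-1})$, with the stated lower bound. By the triangle inequality, it remains to treat $\delta_n=0$.

Put $d_n:=|u_n-u_{n-1}|^2$. We have $|u_{n+1}|^2+|u_{n+1}-w_n|^2\le|w_n|^2$, together with

$$|w_n|^2=(1+\theta_n)|u_n|^2-\theta_n|u_{n-1}|^2+\theta_n(1+\theta_n)d_n,$$

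$$|u_{n+1}-w_n|^2\ge(1-\theta_n)d_{n+1}-\theta_n(1-\theta_n)d_n.$$

Therefore $\mathcal N_{n+1}^2\le|u_n|^2-\theta_n|u_{n-1}|^2+2\theta_nd_n\le\mathcal N_n^2-(1-3\theta)d_n$. □

**LEMMA 2.2.** *Assume $(\mathrm W_r)$, with $r\in\{1,2\}$. Let $E_n\ge0$ satisfy $\sum E_n^r<\infty$ and*

$$E_n\le C\Big(E_k+\sum_{j=k}^{n-1}\beta_j\Big)\qquad(2\le k\le n).$$

*Then $\Gamma_nE_n\to0$.*

*Proof.* We may assume $\Gamma_n\to\infty$. With $B:=\sup\gamma_n\Gamma_n^r$, we have $\Gamma_j^{r+1}-\Gamma_{j-1}^{r+1}\le3B$. Fix $\delta>0$ and let $L:=\lceil\delta\Gamma_n^r\rceil$. Since $L=o(\Gamma_n^{r+1})$, it follows that $L=o(n)$ and $\Gamma_{n-L}/\Gamma_n\to1$.

Choose $k\in[n-L,n)$ minimizing $E_k$. Then $LE_k^r\to0$, so $\Gamma_nE_k\to0$. Moreover,

$$\Gamma_n\sum_{j=k}^{n-1}\beta_j\le BL\,\Gamma_n\Gamma_{n-L}^{-r-1}\to B\delta.$$

Thus $\limsup\Gamma_nE_n\le CB\delta$, and $\delta$ is arbitrary. □

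## 3. Asymptotic Convergence of the Process

In this section $(x_n)$ is generated by (1.1), and the weights need not be monotone.

**THEOREM 3.1.** *Assume* (I2) *and $(\mathrm W_2)$. Then*

$$\Gamma_n|x_{n+1}-x_n|\to0,\qquad\sum_{i\le n}\gamma_i|v_n-T_iv_n|^2\to0,$$

*and $(x_n)$ converges weakly to a point of $S$.*

*Proof.* Let $q\in S$ and apply Lemma 2.1 to $u_n=x_n-q$, with $\delta_n=0$. It shows that $(x_n)$ is bounded, that $\sum|x_n-x_{n-1}|^2<\infty$, and that $\mathcal N_n$ converges. As $\mathcal N_n^2=(1-\theta_{n-1})|x_n-q|^2+o(1)$, the sequence $|x_n-q|$ converges.

Now take $u_n:=x_n-x_{n-1}$, and let $w_n$ and $\mathcal N_n$ refer to this sequence. Then $\sum\mathcal N_n^2<\infty$. For $n\ge2$ we have $v_n=v_{n-1}+w_n+(\theta_n-\theta_{n-1})u_{n-1}$. So Lemma 2.1 applies with $F_n=\mathcal T_n$, $\zeta_n=v_{n-1}$ and

$$|\delta_n|\le(\theta_n-\theta_{n-1})|u_{n-1}|+|\mathcal T_nv_{n-1}-\mathcal T_{n-1}v_{n-1}|.$$

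The last term is at most $2\beta_n|v_{n-1}-q|$. Hence

$$\mathcal N_{n+1}\le\big(1+8(\theta_n-\theta_{n-1})\big)\mathcal N_n+C\beta_n.$$

The product of the factors in parentheses is finite, so Lemma 2.2 with $r=2$ gives $\Gamma_n\mathcal N_n\to0$. This proves the first limit. The second follows from

$$\sum_{i\le n}\gamma_i|v_n-T_iv_n|^2\le\Gamma_n\langle v_n-x_{n+1},v_n-q\rangle.$$

Since $v_n-x_n\to0$, demi-closedness places every weak cluster point of $(x_n)$ in $S$. Opial's lemma applies. □

For proximal mappings, write $T_i=I-\nabla g_i$ as in Section 2, and set

$$f_n:=\Gamma_n^{-1}\sum_{i\le n}\gamma_ig_i,\qquad a_n:=f_{n-1}(x_n),\qquad d_n:=|x_n-x_{n-1}|^2.$$

The next lemma removes both the bound $1/3$ and the monotonicity of $(\theta_n)$. The idea is to control the energy brought in by a new operator through the values of its potential at later iterates.

**LEMMA 3.2.** *Let the $T_i$ be proximal mappings. Assume* (I1) *and $\beta_n\to0$. Then $\sum(a_n+d_n)<\infty$, and $|x_n-q|$ converges for every $q\in S$.*

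*Proof.* Put $b_n:=\beta_ng_n(x_n)$, so that $f_n(x_n)\le a_n+b_n$. Inequality (2.2) for $f_n$, with $v=v_n$ and $y=x_n$, gives

$$a_{n+1}+\tfrac12d_{n+1}\le a_n+\tfrac12\theta^2d_n+b_n\qquad(n\ge2).\tag{3.1}$$

For $y\in H$, let $\phi_n(y):=\frac12|x_n-y|^2$ and $\Phi_n:=\phi_n+\theta_n\tau_n(\phi_n-\phi_{n-1})$. Then

$$|\Phi_n(y)-\phi_n(y)|\le C\big(|x_n-y|\sqrt{d_n}+d_n\big).\tag{3.2}$$

By (2.3), $\Phi_{n+1}-\Phi_n=\tau_n[\phi_{n+1}-\phi_n-\theta_n(\phi_n-\phi_{n-1})]$. Also, $\frac12|v_n-y|^2\le\phi_n+\theta_n(\phi_n-\phi_{n-1})+d_n$. So (2.2) yields

$$\Phi_{n+1}(y)-\Phi_n(y)\le\tau_n\big(f_n(y)-a_{n+1}+d_n\big).\tag{3.3}$$

Fix $q\in S$ and put $\Lambda_N:=1+\sum_{n\le N+1}d_n$. By (3.2), $\Phi_n(q)\ge\frac12\phi_n(q)-Cd_n$. Summing (3.1), and then (3.3) with $y=q$, we obtain

$$\Lambda_N\le C\Big(1+\sum_{n\le N}b_n\Big),\qquad\max_{n\le N+1}\phi_n(q)+\sum_{n\le N}a_{n+1}\le C\Lambda_N.\tag{3.4}$$

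Take an integer $L\ge2$, and $n_0$ such that $\beta_n\le L^{-3}$ for $n\ge n_0$. If $n_0\le n\le m<n+L$, then $\Gamma_m\le2\Gamma_n$. Apply (2.1) to $g_n$ at the points $x_n,x_{m+1}$ and average over these $m$:

$$b_n\le\frac4L\sum_{m=n}^{n+L-1}\frac{\gamma_n}{\Gamma_m}g_n(x_{m+1})+\frac1{L^2}\sum_{j=n+1}^{n+L}d_j.$$

The sum of the right-hand sides over $n_0\le n\le N-L+1$ is at most $\frac4L\sum_{m\le N}a_{m+1}+\frac1L\Lambda_N$. Fewer than $L$ indices of $[n_0,N]$ remain, and for them $b_n\le2L^{-3}\phi_n(q)$ by (2.1). Thus (3.4) gives

$$\Lambda_N\le C\Big(1+\sum_{n<n_0}b_n\Big)+\frac CL\Lambda_N,$$

with $C$ independent of $L$ and $N$. Choosing $L$ large shows that $(\Lambda_N)$ is bounded. By (3.4), $(x_n)$ is bounded and $\sum a_n<\infty$. Finally, $\Phi_n(q)$ converges by (3.3), and so does $\phi_n(q)$ by (3.2). □

**THEOREM 3.3.** *Let the $T_i$ be proximal mappings. Assume* (I1) *and $(\mathrm W_1)$. Then $\sum_{i\le n}\gamma_ig_i(x_{n+1})\to0$, and $(x_n)$ converges weakly to a point of $S$.*

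*Proof.* By Lemma 3.2, $E_n:=a_n+\frac12d_n$ is summable and $(x_n)$ is bounded. By (2.1) and (3.1), $E_{n+1}\le E_n+C\beta_n$. Lemma 2.2 with $r=1$ gives $\Gamma_na_{n+1}\to0$, which is the first assertion. Each $g_i$ is weakly lower semicontinuous, so all weak cluster points lie in $S$. Opial's lemma applies. □

The symmetry argument in the next proof is adapted from Bruck [9].

**THEOREM 3.4.** *Assume* (I1), *$\beta_n\to0$ and $\sum1/\Gamma_n=\infty$. If the $T_i$ are projections onto closed affine subspaces, then $(x_n)$ converges strongly to a point of $S$. The same holds for arbitrary proximal mappings when $\dim H<\infty$.*

*Proof.* Let $t_m:=\sum_{n\le m}1/\Gamma_n$. By the Abel–Dini theorem, $\sum1/(\Gamma_mt_m)=\infty$. Since $\sum a_m<\infty$, we have $\Gamma_mt_ma_{m+1}\to0$ along an infinite set $\mathbb M$ of indices. In particular, $g_i(x_{m+1})\to0$ along $\mathbb M$ for each $i$. In finite dimension this gives a cluster point in $S$, and Lemma 3.2 shows that it is the limit.

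For affine subspaces, translate so that $0\in S$. Then each $g_i$ is even, so $f_n(-x_{m+1})\le\Gamma_ma_{m+1}/\Gamma_n$ for $n\le m$. Sum (3.3) over $k\le n\le m$ with $y=-x_{m+1}$, and use (3.2). As $k\to\infty$, uniformly in $m\in\mathbb M$ with $m\ge k$,

$$4|x_{m+1}|^2\le|x_k+x_{m+1}|^2+o(1).$$

Since $|x_n|$ converges, the parallelogram law gives $|x_k-x_{m+1}|=o(1)$. Thus $(x_n)$ is a Cauchy sequence, and every $g_i$ vanishes at its limit. □

## 4. Necessity of the Conditions on the Weights

In this section $\dim H=\infty$, the sequence $(\gamma_n)$ is nonincreasing, and $(\theta_n)$ is a fixed sequence satisfying (I2). In particular, $1\le\tau_n\le3/2$.

We shall construct an explicit approximate orbit and show that a true orbit stays close to it. A *gauge* for a firmly nonexpansive mapping $T$ is a seminorm $\|\cdot\|\le|\cdot|$ such that $|(I-T)x-(I-T)y|\le\|x-y\|$ for all $x,y$. For linear $T$ we use the gauge $|(I-T)\,\cdot\,|$. For $T=I-\lambda(I-P)$, with $P$ a projection and $0<\lambda\le1$, we use $\lambda|\cdot|$. For a sequence $(y_n)$ we always write $\Delta_n:=y_{n+1}-y_n$.

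**LEMMA 4.1.** *Let $\|\cdot\|_i$ be a gauge for $T_i$, and put $\|\cdot\|_{(n)}:=\Gamma_n^{-1}\sum_{i\le n}\gamma_i\|\cdot\|_i$. For any $(y_n)_{n\ge1}\subset H$, the orbit of* (1.1) *with $x_0=x_1=y_1$ satisfies*

$$\sup_n|x_n-y_n|\le\sup_n|\Delta_n|+8\sum_n\Big(|\Delta_n+\tau_n(I-\mathcal T_n)y_n|+\|\Delta_n\|_{(n)}+\beta_n|\Delta_n|\Big).\tag{4.1}$$

*Proof.* Define $\hat x_0=\hat x_1:=y_1$ and $\hat x_{n+1}:=\hat v_n+\Delta_n/\tau_n$, where $\hat u_n:=\hat x_n-\hat x_{n-1}$ and $\hat v_n:=\hat x_n+\theta_n\hat u_n$. By (2.3) and induction, $y_n=\hat x_n+\theta_n\tau_n\hat u_n$. Since $\hat u_{n+1}=\theta_n\hat u_n+\Delta_n/\tau_n$, every seminorm satisfies

$$\|\hat u_n\|\le\sum_{k<n}3^{k+1-n}\|\Delta_k\|.\tag{4.2}$$

In particular, $|y_n-\hat x_n|\le\sup_k|\Delta_k|$.

Put $\delta_n:=\hat x_{n+1}-\mathcal T_n\hat v_n$. As $y_n-\hat v_n=\theta_n(\tau_n-1)\hat u_n$, we have

$$|\delta_n|\le|\Delta_n+\tau_n(I-\mathcal T_n)y_n|+\tfrac16\|\hat u_n\|_{(n)}.$$

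Monotonicity of the weights gives $\|\cdot\|_{(n)}\le\|\cdot\|_{(k)}+(n-k)\beta_k|\cdot|$ for $k<n$. Together with (4.2), this bounds $\sum|\delta_n|$ by the series in (4.1). Lemma 2.1, applied to $u_n=\hat x_n-x_n$, gives $|\hat x_n-x_n|\le8\sum_k|\delta_k|$. □

Let $n_0\ge0$ and $\varepsilon>0$. An *$\varepsilon$-excursion after $n_0$* consists of a separable Hilbert space $X$, orthonormal vectors $z,e,z'\in X$, an integer $N>n_0$, firmly nonexpansive mappings $T_i$ on $X$ with gauges ($n_0<i\le N$), and points $y_n\in X$ ($n_0<n\le N+1$), subject to two conditions.

(E1): Each $T_i$ fixes every point of $\mathbb R_+z'$. Moreover, $y_{n_0+1}=z$, $y_{N+1}=z'$, some $y_n$ equals $e$, and $\langle y_n,z\rangle\ge0$ for all $n$.

(E2): The number $\max|\Delta_n|$ and the following sums over $n_0<n\le N$ are at most $\varepsilon$:

$$\Sigma_1:=\sum_n\Big|\Delta_n+\frac{\tau_n}{\Gamma_n}\sum_{n_0<i\le n}\gamma_i(I-T_i)y_n\Big|,$$

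$$\Sigma_2:=\sum_n\frac1{\Gamma_n}\Big(|\langle y_n,e\rangle|+|\Delta_n|+\sum_{n_0<i\le n}\gamma_i\|\Delta_n\|_i\Big).$$

**LEMMA 4.2.** *Suppose that $\varepsilon$-excursions after $n_0$ exist for all $n_0$ and $\varepsilon$. Then there are mappings $(T_i)$ on $H$, all fixing $0$, for which some orbit of* (1.1) *does not converge weakly. Each $T_i$ is the orthogonal sum of an excursion mapping and an identity.*

*Proof.* Choose in $H$ an orthogonal sum $\mathbb Re\oplus\bigoplus_{k\ge1}(\mathbb Rz_k\oplus H_k)$, where $e,z_k$ are unit vectors and $H_k\cong\ell^2$. Starting from $N_0=0$, take successively an $\varepsilon_k$-excursion after $N_{k-1}$, ending at $N_k$. Embed its space $X_k$ isometrically so that $(z,e,z')$ becomes $(z_k,e,z_{k+1})$ and the orthogonal complement of these vectors lies in $H_k$. Extend its mappings by the identity on $X_k^\perp$, and compose its gauges with the projection onto $X_k$. The points $y_n$ then form a single sequence.

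Let $N_{k-1}<n\le N_k$ and $j<k$. The projection of $y_n-\langle y_n,e\rangle e$ onto $X_j$ lies in $\mathbb R_+z_{j+1}$. By (E1), it follows that

$$|(I-T_i)y_n|\le|\langle y_n,e\rangle|\qquad(i\le N_{k-1}).$$

Hence the $k$th excursion contributes at most $(2+\gamma_1+2\Gamma_{N_{k-1}})\varepsilon_k$ to the series in (4.1). Since $\varepsilon_k$ is chosen after $N_{k-1}$, we can arrange that $\sup|x_n-y_n|\le1/4$. But $\langle y_n,e\rangle$ takes each of the values $0$ and $1$ infinitely often, so $\langle x_n,e\rangle$ diverges. □

For a unit vector $\nu$, let $P_\nu$ be the projection onto the half-space $\{\langle\nu,\cdot\rangle\ge0\}$. Thus $(I-P_\nu)y=\min\{\langle\nu,y\rangle,0\}\,\nu$. A *block* is an interval of indices on which $T_i=I-\lambda_i(I-P_\nu)$, with a common normal $\nu$. For $n$ in a block, let

$$\omega_n:=\frac{\tau_n}{\Gamma_n}\sum\gamma_i\lambda_i,$$

the sum being over the indices $i\le n$ of that block. The next lemma constructs what we call a *turn* from $u$ to $u'$.

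**LEMMA 4.3.** *Let $u,u'$ be orthonormal. Consider $m\ge2$ consecutive blocks, on each of which $\omega_n\le1$ and $\sum\omega_n\ge\log m$. One can choose their normals in $\mathrm{span}\{u,u'\}$, with $\langle\nu,u'\rangle\ge0$, and points $y_n\in\mathbb R_+u+\mathbb R_+u'$ of norm at most $1$, leading from $u$ to $u'$, with the following properties. Each $y_n$ lies in the half-spaces of the earlier blocks of the turn, and*

$$|\Delta_n|\le\frac2m,\qquad\sum|\Delta_n|\le2,\qquad\sum|\Delta_n+\omega_n(I-P_\nu)y_n|\le\frac3m,$$

*where $\nu$ is the normal of the block containing $n$.*

*Proof.* Let $\alpha:=\pi/(2m)$ and $p_j:=\cos(j\alpha)u+\sin(j\alpha)u'$. Give the $j$th block the normal $\nu_j:=-\sin(j\alpha)u+\cos(j\alpha)u'$. On this block put $y_n:=p_j+\xi_n(p_{j-1}-p_j)$, where initially $\xi_n=1$ and then $\xi_{n+1}=(1-\omega_n)\xi_n$. The last step of the block is modified so as to end at $p_j$.

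The inclusions follow from $\langle\nu_i,p_j\rangle=\sin((j-i)\alpha)\ge0$ for $i\le j$. The first two bounds follow from $|p_j-p_{j-1}|\le\alpha$. Next,

$$(I-P_{\nu_j})y_n=-\xi_n\sin\alpha\,\nu_j,\qquad p_j-p_{j-1}=\sin\alpha\,\nu_j+(1-\cos\alpha)p_j.$$

So an unmodified step contributes $(\xi_n-\xi_{n+1})(1-\cos\alpha)$ to the last sum. The modification adds at most $\alpha\prod(1-\omega_n)\le\alpha/m$ per block. The total is at most $m(\alpha^2/2+\alpha/m)\le3/m$. □

**THEOREM 4.4.** *If $(\mathrm W_1)$ fails, there are projections $T_i$ onto closed half-spaces containing $0$ for which some orbit of* (1.1) *does not converge weakly.*

*Proof.* Fix $n_0$, $\varepsilon$ and an integer $m\ge\max\{2,6/\varepsilon\}$. Let $N\to\infty$ along indices for which $\gamma_N\Gamma_N\to\infty$, and put

$$k:=\Big\lceil\big(2(\log m)\Gamma_N/\gamma_N\big)^{1/2}\Big\rceil.$$

Then $\Gamma_N\to\infty$ and $k=o(\Gamma_N)=o(N)$. The last $2mk$ indices up to $N$ have total weight at most $2mk\gamma_1=o(\Gamma_N)$. So they exceed $n_0$ for large $N$, and $\Gamma_n\sim\Gamma_N$ uniformly on them. Divide them into $2m$ blocks of length $k$, with $\lambda_i=1$. On each block, $\max\omega_n\to0$ and $\sum\omega_n\ge\gamma_Nk^2/(2\Gamma_N)\ge\log m$.

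Let $X=\mathbb R^3$, with orthonormal basis $z,e,z'$. Before the blocks, take $T_i=I$ and $y_n=z$. Then turn from $z$ to $e$, and from $e$ to $z'$. The half-spaces of the first turn contain $\mathbb R_+e+\mathbb R_+z'$, and those of the second contain $z'$. Hence (E1) holds, $\max|\Delta_n|\le2/m$, and $\Sigma_1\le6/m$. Also,

$$\Sigma_2\le C(2mk+4+8mk\gamma_1)/\Gamma_N\to0.$$

Lemma 4.2 now applies. In its proof we may reserve a unit vector $\nu$ orthogonal to all the $X_k$. Replacing each $T_i=I$ by $P_\nu$ does not change the orbit, so all the mappings can be taken to be half-space projections. □

For the second counterexample we use travelling bumps in $L^2(\mathbb R)$. Under translation, a wide bump moves slowly in norm and a narrow bump moves fast. Half-spaces will first squeeze a wide bump and then stretch it again.

For $l<r$, with *width* $a:=r-l$, put

$$\psi_{l,r}(\zeta):=c\,a^{-13/2}(\zeta-l)_+^3(r-\zeta)_+^3,$$

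where the absolute constant $c$ makes $|\psi_{l,r}|=1$. The map $(l,r)\mapsto\psi_{l,r}\in L^2(\mathbb R)$ is of class $C^2$. By scaling, its derivatives of order $j\le2$ have norm $O(a^{-j})$. Let $\partial$ denote either $\partial_l$ or $\partial_r$. By symmetry, $|\partial\psi_{l,r}|=\kappa/a$ with the same absolute constant $\kappa>0$ in both cases. Also, $\langle\partial\psi_{l,r},\psi_{l,r}\rangle=0$.

The next lemma will ensure that each half-space is inactive after its own block. Its proof is the classical monotone likelihood ratio argument [13].

**LEMMA 4.5.** *If $l'<r'$, $l'\ge l$ and $r'\ge r$, then $\langle\partial\psi_{l,r},\psi_{l',r'}\rangle\ge0$. Moreover, there is an absolute constant $\mu\in[1,2]$ such that*

$$\langle\partial\psi_{l,r},(\partial_l+\partial_r)\psi_{l,r}\rangle=\mu\kappa^2/a^2.$$

*Proof.* On $(l,r)$, the quotient $\partial\psi_{l,r}/\psi_{l,r}$ equals

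$$\frac{13}{2a}-\frac3{\zeta-l}\qquad\text{or}\qquad\frac3{r-\zeta}-\frac{13}{2a}.$$

In both cases it is increasing and vanishes at one point $\zeta_0$. The quotient $\psi_{l',r'}/\psi_{l,r}$ is a positive multiple of

$$\Big(\frac{(\zeta-l')_+}{\zeta-l}\Big)^3\Big(\frac{r'-\zeta}{r-\zeta}\Big)^3,$$

so it is nondecreasing. If $c_0$ is its value at $\zeta_0$, then $\partial\psi_{l,r}\cdot(\psi_{l',r'}-c_0\psi_{l,r})\ge0$ pointwise. Integration proves the first assertion. Differentiating it at $(l',r')=(l,r)$ gives $\langle\partial_l\psi_{l,r},\partial_r\psi_{l,r}\rangle\ge0$. The second assertion follows by scaling and the Cauchy–Schwarz inequality. □

**THEOREM 4.6.** *If $(\mathrm W_2)$ fails, there are firmly nonexpansive mappings $T_i$ fixing $0$ for which some orbit of* (1.1) *does not converge weakly. Each $T_i$ can be taken to be linear or a relaxed projection onto a half-space.*

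*Proof.* By Theorem 4.4, we may assume that $B:=\sup\gamma_n\Gamma_n<\infty$. Fix $n_0$ and a small $\eta>0$ with $4B\eta^4\le1$. We construct a $C\eta$-excursion after $n_0$, which suffices by Lemma 4.2. In this proof, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are absolute. There are five parts.

(1) *Parameters and the linear mapping.* Choose $N^*$, and write $\Gamma:=\Gamma_{N^*}$, so that

$$\gamma_{N^*}\ge\bar\gamma:=\eta^{-8}\Gamma^{-2}.$$

Since $(\mathrm W_2)$ fails, $\Gamma$ can be taken as large as we wish in terms of $\eta$ and $n_0$. Put $n_1:=N^*-\lfloor\eta^4\Gamma^2\rfloor$. From $\Gamma_n^2-\Gamma_{n-1}^2\le2B$ we get $n_1>n_0$, $\Gamma_{n_1}^2\ge\Gamma^2/2$, and

$$M:=\Gamma_{n_1}-\Gamma_{n_0}\in[\Gamma/2,\Gamma].$$

Let $X:=\mathbb Rz\oplus L^2(\mathbb R)\oplus\mathbb Rz'$. Let $U$ fix $z,z'$ and translate functions by $2$ to the right, and put $K:=\frac12(I-U)$. For $n_0<i\le n_1$, take $T_i:=\frac12(I+U)$, which is firmly nonexpansive. Put $y_n:=z$ for $n_0<n\le n_1+1$. The indices $n\le n_1$ contribute nothing to (E2).

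All later indices will belong to blocks, with $\lambda_i:=\bar\gamma/\gamma_i$. For $n>n_1$ let $c_n:=\tau_n\Gamma/\min\{\Gamma_n,\Gamma\}\in[1,3]$. If $n$ is the $j$th index of its block, put

$$h_n:=c_nM/\Gamma\in[\tfrac12,3],\qquad\omega_n:=c_n\,j\,\eta^{-8}\Gamma^{-3}.\tag{4.3}$$

The points and normals are built from these numbers alone, and part (3) shows that the construction ends before $N^*$. For $n\le N^*$ we have $\lambda_n\le1$, and (4.3) agrees with the earlier definition of $\omega_n$. If $y_n$ lies in the half-spaces of all earlier blocks, the $n$th term of $\Sigma_1$ is

$$D_n:=|\Delta_n+h_nKy_n+\omega_n(I-P_\nu)y_n|.$$

(2) *Squeezing and stretching blocks.* Put $a_*:=\eta\Gamma$ and $a^*:=\Gamma^{3/2}$. Suppose that the current point is $\psi_{l,r}$, of width $a\in[a_*/2,a^*]$. The next block has length

$$k:=\lceil\rho a\rceil\asymp\rho a,\qquad\text{where }\ \rho:=\eta(a_*/a)^{1/4}\le2\eta.$$

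For a *squeezing* block, let $\partial:=\partial_l$ and $Y(t,s):=\psi_{l+t+s,\,r+t}$. For a *stretching* block, let $\partial:=\partial_r$ and $Y(t,s):=\psi_{l+t,\,r+t+s}$. Let $\bar t$ be the sum of the $h_n$ over the block, and take the normal

$$\nu:=(a/\kappa)\,\partial\psi_{l+\bar t,\,r+\bar t}.$$

Starting from $t_n=s_n=0$ at the first index of the block, define

$$y_n:=Y(t_n,s_n),\qquad t_{n+1}:=t_n+h_n,\qquad s_{n+1}:=s_n+\mu\omega_n(\bar t-t_n).$$

The block ends at a point $Y(\bar t,\sigma a)$, where $\sigma>0$ is the relative change of width. Let $\Omega$ be the sum of the $\omega_n$ over the block. At the $j$th index, $\bar t-t_n\asymp k-j+1$. So (4.3) gives

$$\Omega\asymp\eta^{-8}\Gamma^{-3}\rho^2a^2,\qquad\sigma\asymp\Omega\rho,\qquad s_{n+1}-s_n\le C\Omega.\tag{4.4}$$

As $a\le\Gamma^{3/2}$, we have $\Omega/\rho\le C\eta^{-7}\Gamma^{-1/8}$. Thus, for large $\Gamma$, $\Omega\le\rho$ and $\sigma\le C\rho^2$. In particular, the width changes by a factor $1+O(\eta^2)$ during the block. At each step, both endpoints advance by an amount between $1/2$ and $C$.

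Taylor's formula at $(\bar t,0)$, Lemma 4.5 and the bound $s_n\le C\rho^2a$ give

$$\langle\nu,y_n\rangle=-\frac{\mu\kappa}a(\bar t-t_n)+O(\rho^2).$$

The leading term is nonpositive, so

$$(I-P_\nu)y_n=-\frac{\mu\kappa}a(\bar t-t_n)\,\nu+O(\rho^2).$$

On the other hand, $\Delta_n$ is the sum of the two differences

$$Y(t_{n+1},s_n)-Y(t_n,s_n)=-h_nKy_n+O(a^{-2}),$$

$$Y(t_{n+1},s_{n+1})-Y(t_{n+1},s_n)=\mu\omega_n(\bar t-t_n)\Big(\frac\kappa a\nu+O(\rho/a)\Big).$$

The leading terms cancel in $D_n$, leaving $D_n\le C(a^{-2}+\omega_n\rho^2)$. Note also that $K\psi_{l,r}=\frac12(\psi_{l,r}-\psi_{l+2,r+2})$ has first derivatives $O(a^{-2})$. Hence, on the block,

$$\sum D_n\le C(ka^{-2}+\rho\sigma),\qquad|\Delta_n|\le Ca^{-1},\qquad|K\Delta_n|\le Ca^{-2}.\tag{4.5}$$

(3) *The path and its duration.* The path has four phases.

- Turn from $z$ to $\psi_{0,a^*}$.
- Use squeezing blocks until one ends at a bump of width at most $a_*$. Call this bump $e$.
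- Use stretching blocks until one ends at a bump of width at least $a^*$.
- Turn from this last bump to $z'$.

For the turns, take $m:=\lceil1/\eta\rceil$ and blocks of length $\lceil\eta^3\Gamma^{3/2}\rceil$. By (4.3), each such block has $\omega_n\le1$ and $\sum\omega_n\ge\eta^{-2}/2\ge\log m$, so Lemma 4.3 applies. The two turns take at most $C\eta^2\Gamma^{3/2}$ steps.

The two middle phases terminate, because $\sigma$ is bounded below for $a\in[a_*/2,a^*]$. Consider their blocks of initial width in $[2^ja_*,2^{j+1}a_*)$, where $j\ge-1$. The width is monotone in each phase, so $\sum\sigma\le C$ over these blocks. By (4.4), they satisfy

$$\rho\asymp\eta\,2^{-j/4},\qquad\frac k\sigma\asymp\frac{\eta^8\Gamma^3}{\rho^2a}\asymp\eta^5\Gamma^2\,2^{-j/2}.$$

Summing over $j$, we obtain for the two middle phases

$$\sum k\le C\eta^5\Gamma^2,\qquad\sum\rho\sigma\le C\eta.\tag{4.6}$$

For large $\Gamma$, the four phases therefore take at most $C\eta^5\Gamma^2$ steps. For small $\eta$ this is less than $N^*-n_1$, as required.

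(4) *Earlier half-spaces are inactive.* The normals of the first turn have nonnegative inner product with every bump and with $z'$. After a squeezing or stretching block, all bumps $\psi_{l',r'}$ of the path satisfy $l'\ge l+\bar t$ and $r'\ge r+\bar t$. By Lemma 4.5 they lie in the half-space of that block, which also contains $z'$. The points of the last turn are nonnegative combinations of the last bump and $z'$. Together with Lemma 4.3, this shows that each $y_n$ lies in the half-spaces of all earlier blocks. Hence $\Sigma_1=\sum D_n$. All the mappings fix $\mathbb R_+z'$, so (E1) holds.

(5) *Verification of* (E2). During the turns, $|Ky_n|\le C/a^*$ and $|K\Delta_n|\le C|\Delta_n|/a^*$. By Lemma 4.3, the turns contribute at most $6/m+C\eta^2$ to $\sum D_n$. Combining this with (4.5) and (4.6), we get, for large $\Gamma$,

$$\Sigma_1\le C\eta,\qquad\max|\Delta_n|\le C\eta,\qquad\sum|\Delta_n|\le C\eta^4\Gamma,\qquad\sum|K\Delta_n|\le C\eta^3.$$

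Let $y_{n_*}=e$. In the middle phases both endpoints advance by at least $1/2$ per step. So the bump $y_n$ is orthogonal to $e$ when $|n-n_*|\ge2a_*$. Each middle phase lasts at least $(a^*-a_*)/C>2a_*$ steps, so the points of the turns are also orthogonal to $e$. Thus $\sum|\langle y_n,e\rangle|\le C\eta\Gamma$.

Finally, the sum of $\gamma_i\lambda_i$ over all blocks is at most $C\bar\gamma\eta^5\Gamma^2=C\eta^{-3}$. Therefore

$$\sum_{n_0<i\le n}\gamma_i\|\Delta_n\|_i\le\Gamma|K\Delta_n|+C\eta^{-3}|\Delta_n|.$$

Since $\Gamma_n\ge\Gamma/2$ for $n>n_1$, these bounds give $\Sigma_2\le C\eta$. We have constructed a $C\eta$-excursion. □

## 5. Application to the Choice of the Weights

Fix $(\theta_n)$. Call $(\gamma_n)$ *admissible* for a class of mappings if, for every sequence $(T_i)$ in that class with $S\ne\emptyset$, every orbit of (1.1) converges weakly to a point of $S$.

**COROLLARY 5.1.** *Let $\dim H=\infty$, assume* (I2), *and let $(\gamma_n)$ be positive and nonincreasing.*

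(1) *The weights are admissible for firmly nonexpansive mappings if and only if $\sup\gamma_n\Gamma_n^2<\infty$.*

(2) *They are admissible for proximal mappings if and only if $\sup\gamma_n\Gamma_n<\infty$. The same criterion holds for projections onto closed convex sets, and for projections onto half-spaces.*

(3) *They are always admissible for projections onto closed affine subspaces, and the convergence is then strong.*

*Proof.* Part (1) follows from Theorems 3.1 and 4.6, and part (2) from Theorems 3.3 and 4.4. Since $\beta_n\le1/n$ and $\Gamma_n\le\gamma_1n$, Theorem 3.4 gives (3). □

**COROLLARY 5.2.** *Let $\dim H=\infty$ and assume* (I2). *The weights $\gamma_n=n^{-p}$, $p\ge0$, are admissible for firmly nonexpansive mappings exactly when $p\ge2/3$. They are admissible for projections onto closed convex sets exactly when $p\ge1/2$.*

*Proof.* For $p<1$ we have $\gamma_n\Gamma_n^r\asymp n^{r-(r+1)p}$. For $p\ge1$, both $(\mathrm W_1)$ and $(\mathrm W_2)$ hold. □

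**REMARK 5.1.** Taking $p=0$ and $\theta_n\equiv0$, we see that the iteration $x_{n+1}=\frac1n\sum_{i\le n}P_{C_i}x_n$ need not converge weakly for a consistent countable system of linear inequalities. By Theorem 3.4, it converges strongly for every consistent countable system of linear equations, and for closed convex sets with a common point in finite dimension.

**REMARK 5.2.** Necessity has been proved for nonincreasing weights and under (I2). We do not characterize the admissible nonmonotone weights, although Theorems 3.1 and 3.3 apply to them.
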